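# A Short Proof of the Pareto Characterization for the Projected Multiobjective Multiclass SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass Support Vector Machine (SVM) has one margin for each ordered pair of classes, and these margins compete. The Projected Multiobjective All-Together model (**PMAT**) of Martín-Barragán, Prieto and Liu treats each margin as an objective. Their main theorem states that its weakly Pareto-optimal and Pareto-optimal solutions coincide, and it obtains all of them from the solution of one quadratic program. Their proof passes through weighted max-min problems and the Karush–Kuhn–Tucker (KKT) conditions.

In this paper we derive the theorem from one elementary inequality, without max-min problems or multipliers. A single argument covers the hard-margin model, for pairwise linearly separable classes, and the soft-margin model, for arbitrary data and positive slack weights, the same weights being used in the quadratic program. The equality case also gives the equation of the Pareto front.

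**Keywords:** Multiobjective multiclass SVM; Pareto-optimal solution; Pareto front.

## 1 Introduction

An SVM separates two classes by a hyperplane with the largest possible margin, see [3]. In many applications one kind of error costs more than another, so the user may want a wider margin on one side of the hyperplane. Multiobjective models keep these margins as separate objectives. The task is then to describe the Pareto-optimal solutions, from which the user can choose.

In 2006, Carrizosa and Martín-Barragán solved this problem for two classes: the Pareto-optimal hyperplanes are parallel to the classical SVM hyperplane, see [2]. In 2014, Martín-Barragán, Prieto and Liu introduced **PMAT** for any number of classes, see [10]. They characterized its weakly Pareto-optimal and Pareto-optimal solutions, both with hard margins (their Theorem 3.2 and Corollary 3.3) and with soft margins (their Theorem 3.4 and Corollary 3.5). These four statements form the theorem proved here. The projected model was developed further in [7, 8]. We have seen only the abstracts of those two works, so our comparison is with [10], which contains the only proof of the multiclass theorem known to us.

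That proof has four stages. First, weak Pareto-optimality is shown to be equivalent to optimality for some weighted max-min problem. Second, each max-min problem is transformed into a weighted quadratic program. Third, the KKT conditions are used to solve that program and to complete the proof that its solution is unique. Fourth, a separate argument passes from weak Pareto-optimality to Pareto-optimality. The reformulations and the KKT computation are then repeated for soft margins.

Related results exist for binary SVMs with a prescribed ratio between the two margins. In 2003, Li and Shawe-Taylor observed that such a classifier is obtained from a standard SVM by rescaling it and shifting its intercept, see [6]. Versions of this fact also appear in [5, Appendix E.2] and [9, Section 3.1]. It can replace the KKT computation in [10], but this leaves the other three stages in place.

In this paper, we apply the same rescaling and shift to an *arbitrary feasible point*. This gives an inequality $N(\varrho)\le 1$ for every attainable margin vector $\varrho$, where $N$ is an explicit, strictly increasing function. Points that give equality cannot be dominated, and every other point can be improved in all objectives at once. Thus both solution sets are found together, and no weighted problem has to be introduced or solved. The tools are familiar: the change of variables of [6], the strict convexity behind the uniqueness of SVM solutions [1], and the fact that maximizers of a strictly increasing function of the objectives are Pareto-optimal [4]. Our contribution is the shorter route through this inequality. No result from these references is assumed.

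Section 2 recalls the hard-margin and soft-margin models and writes them in a common form. Section 3 contains the whole proof, and Section 4 concludes. The Appendix matches our conventions with those of [10].

## 2 Projected multiobjective multiclass SVMs

Let $G=\{1,\dots,m\}$, $m\ge2$, be the set of classes. The training objects of class $p$ form a finite nonempty family $I_p$ in $\mathbb R^l$. For each pair $p<q$ we look for a hyperplane $(\omega^{pq})^Tx+b^{pq}=0$ with class $p$ on its positive side and class $q$ on its negative side. Allowing slack variables $\xi^{pq}=(\xi_x^{pq})_{x\in I_p}$, $p\ne q$, the two *functional margins* of this hyperplane are

$$
\sigma^{pq}=\min_{x\in I_p}\big((\omega^{pq})^Tx+\xi_x^{pq}\big)+b^{pq},\qquad
\sigma^{qp}=\min_{x\in I_q}\big(-(\omega^{pq})^Tx+\xi_x^{qp}\big)-b^{pq}.
\tag{1}
$$

All norms are Euclidean, and inequalities between vectors are componentwise. When several objectives are maximized, we use the usual notions:

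- A feasible point is *Pareto-optimal* if no feasible point is at least as good in every objective and better in one.
- A feasible point is *weakly Pareto-optimal* if no feasible point is better in every objective.

The first property implies the second.

### 2.1 Hard-margin projected multiobjective all-together

Here all slacks are fixed at zero, and we assume that every two classes can be strictly separated by a hyperplane. Put $u^{pq}=\omega^{pq}$ for $p<q$, and collect the variables as $z=(u,b)$, so that $\|u\|^2=\sum_{p<q}\|u^{pq}\|^2$. The projected geometric margins of [10] are the functional margins divided by $\|u\|$. The model **HPMAT** is

$$
\max_z\ \ \varrho(z)=\frac{\sigma(z)}{\|u\|}\qquad\text{s.t.}\quad \sigma^{pq}(z)>0,\ \ p\ne q,
\tag{M}
$$

where $\sigma(z)=(\sigma^{pq}(z))_{p\ne q}$. The associated quadratic program is

$$
\min_z\ \ \|u\|^2\qquad\text{s.t.}\quad \sigma^{pq}(z)\ge1,\ \ p\ne q.
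\tag{Q}
$$

### 2.2 Soft-margin projected multiobjective all-together

Now the data are arbitrary and the slacks are nonnegative variables. Given constants $c^{pq}>0$, $p\ne q$, put

$$
u^{pq}=(\omega^{pq},\,c^{pq}\xi^{pq},\,c^{qp}\xi^{qp}),\qquad p<q.
$$

With this meaning of $u$, problem (M) is the model **SPMAT**, and (Q) is the SVM with squared slack penalties.

In either model, $u^{pq}=0$ implies $\sigma^{pq}+\sigma^{qp}=0$. So $u^{pq}\neq0$ at every feasible point, and $\varrho$ is well defined.

Problem (Q) is feasible: scale up separating hyperplanes in the hard case, and take $\omega=0$, $b=0$ and unit slacks in the soft case. Its constraints bound $b$ whenever $u$ is bounded, so its minimum is attained by compactness. We fix any optimal solution $z_1=(u_1,b_1)$, with components $\omega_1,\xi_1,b_1$.

## 3 Pareto-optimal solutions of PMAT

We treat both models together. By (1), for $t>0$ and $s\in\mathbb R$,

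$$
(u^{pq},b^{pq})\mapsto(tu^{pq},\,tb^{pq}+s)\quad\text{changes}\quad(\sigma^{pq},\sigma^{qp})\quad\text{into}\quad(t\sigma^{pq}+s,\ t\sigma^{qp}-s).
\tag{2}
$$

This operation keeps the slacks nonnegative. It lets us compare any feasible point with $z_1$, one pair of classes at a time.

**Lemma 3.1.** *Let $(u,b)$ be feasible for (M), with functional margins $\sigma$. Let $p<q$ and $t=(\sigma^{pq}+\sigma^{qp})/2$. Then*

$$
t\,\|u_1^{pq}\|\le\|u^{pq}\|,
\tag{3}
$$

*with equality only if $u^{pq}=t\,u_1^{pq}$. Moreover, all functional margins of $z_1$ equal $1$.*

*Proof.* The objective of (Q) is a sum over pairs, and no constraint links different pairs. So $(u_1^{pq},b_1^{pq})$ minimizes $\|u^{pq}\|$ on the convex set $F$ defined by the constraints of (Q) for this pair.

Take $s=(\sigma^{pq}-\sigma^{qp})/2$. By (2), both functional margins of $(u^{pq}/t,\,(b^{pq}-s)/t)$ equal $1$. This point therefore lies in $F$, which proves (3). If equality held with $u^{pq}/t\ne u_1^{pq}$, the midpoint of these two points of $F$ would have a $u$-component of smaller norm than $u_1^{pq}$, which is impossible.

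Finally, (3) applied to $z_1$ gives $t\le1$. The two margins of $z_1$ for this pair are at least $1$ and have mean at most $1$, so both equal $1$. □

For a vector $a=(a^{pq})_{p\neq q}>0$, define $z_a=(u_a,b_a)$ by

$$
u_a^{pq}=\frac{a^{pq}+a^{qp}}2\,u_1^{pq},\qquad
b_a^{pq}=\frac{a^{pq}+a^{qp}}2\,b_1^{pq}+\frac{a^{pq}-a^{qp}}2,\qquad p<q.
\tag{4}
$$

By (2) and the last part of the lemma, $\sigma(z_a)=a$. In particular, $z_a$ is feasible for (M).

**Theorem 3.2** (Martín-Barragán, Prieto and Liu [10]). *Consider **HPMAT** with pairwise strictly linearly separable classes, or **SPMAT** with all $c^{pq}>0$, and let $z_1$ be optimal for the corresponding problem (Q). Then the weakly Pareto-optimal set and the Pareto-optimal set are both $\{z_a: a>0\}$. Equivalently, both consist of the points given, for $p<q$, by*

$$
\begin{aligned}
(\omega^{pq},\xi^{pq},\xi^{qp})&=\mu\,\frac{\theta^{pq}+\theta^{qp}}{2\theta^{pq}\theta^{qp}}\,(\omega_1^{pq},\xi_1^{pq},\xi_1^{qp}),\\
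b^{pq}&=\mu\left(\frac{\theta^{qp}-\theta^{pq}}{2\theta^{pq}\theta^{qp}}+\frac{\theta^{pq}+\theta^{qp}}{2\theta^{pq}\theta^{qp}}\,b_1^{pq}\right),
\end{aligned}
\tag{5}
$$

*where $\mu>0$, $\theta=(\theta^{pq})_{p\ne q}>0$ and $\theta^{12}=1$.*

*Proof.* For $a>0$, let

$$
N(a)=\|u_a\|=\Bigg(\sum_{p<q}\Big(\frac{a^{pq}+a^{qp}}{2}\Big)^2\|u_1^{pq}\|^2\Bigg)^{1/2}.
$$

This function is positively homogeneous and strictly increasing in each coordinate. Let $z=(u,b)$ be feasible and write $\sigma=\sigma(z)$. Squaring (3) and adding over the pairs gives

$$
N(\varrho(z))=\frac{\|u_\sigma\|}{\|u\|}\le1.
\tag{6}
$$

By the lemma, equality forces $u=u_\sigma$. It then forces $b=b_\sigma$ by (1), because $z$ and $z_\sigma$ have the same functional margins.

*Every $z_a$ is Pareto-optimal.* We have $\varrho(z_a)=a/N(a)$, so $N(\varrho(z_a))=1$. A feasible $z$ that is at least as good in every objective and better in one would have $N(\varrho(z))>1$, contradicting (6).

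*No other feasible $z$ is weakly Pareto-optimal.* For such a point $z\ne z_\sigma$, so (6) is strict and $\|u_\sigma\|<\|u\|$. Hence $\varrho(z_\sigma)=\sigma/\|u_\sigma\|$ exceeds $\varrho(z)=\sigma/\|u\|$ in every coordinate.

So both sets equal $\{z_a:a>0\}$. Substituting $a^{pq}=\mu/\theta^{pq}$ in (4) gives (5), and every $a>0$ arises in this way, with $\mu=a^{12}$ and $\theta^{pq}=a^{12}/a^{pq}$. □

The same argument identifies the *Pareto front*, that is, the set of margin vectors of the Pareto-optimal solutions.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, put $d^{pq}=2/\|u_1^{pq}\|$ for $p<q$. The Pareto front of (M) is*

$$
\Bigg\{r>0:\ \sum_{p<q}\Big(\frac{r^{pq}+r^{qp}}{d^{pq}}\Big)^2=1\Bigg\}.
$$

*Proof.* By Theorem 3.2, the front is $\{a/N(a):a>0\}$. By homogeneity, this set is $\{r>0:N(r)=1\}$. □

## 4 Conclusion

The hard-margin and soft-margin characterizations in [10] both follow from inequality (6). Any feasible point can be replaced by a rescaled and shifted SVM solution with the same functional margins. Unless the point already has that form, the replacement lowers the denominator shared by all the objectives, so all of them improve. This explains why weak Pareto-optimality and Pareto-optimality coincide for **PMAT**.

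The inequality also describes the available trade-offs. The sums $\varrho^{pq}+\varrho^{qp}$ of the Pareto-optimal solutions fill the positive part of the surface of an ellipsoid, whose semi-axes are the margin widths $d^{pq}$ of the pairwise SVMs. Each sum can be divided between its two classes in any positive proportion.

## Appendix: Correspondence with the statements in [10]

This appendix is not used in the proof.

With hard margins, (M) and (Q) are problems (15) and (P1) of [10]. The index range $p>q$ in the second constraint of (P1) is read as $q>p$, as in their problem (20). With soft margins, (M) is their problem (24), and (Q) is their problem (30) at $\theta=(1,\dots,1)$, which they identify with their problem (1). Their soft-margin statements list only $(\omega,b)$ and follow from our formula (5) by omitting the slacks.

As printed, their problem (1) differs from (Q) in two details.

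First, it does not impose $\xi\ge0$. This does not change its optimal solutions, because replacing a negative slack by zero preserves feasibility and lowers the objective.

Second, it weights the squared slacks by $c^{pq}$, while the squared norm in their problems (24) and (30) weights them by $(c^{pq})^2$. Their proof treats these weights as the same, and we do too. Since the constants are arbitrary positive numbers, Theorem 3.2 covers either convention: for the first, replace $c^{pq}$ by $\sqrt{c^{pq}}$ in Section 2.2.

The weights do have to agree. Take $I_1=\{1\}$ and $I_2=\{-1\}$ in $\mathbb R$, with weight $\gamma>0$ on both squared slacks. Then $\omega_1=2\gamma/(2\gamma+1)$ and $b_1=0$, and (5) gives the pairs $(\omega,b)$ with $|b|<\big(1+\frac1{2\gamma}\big)\omega$. This set depends on $\gamma$.

## References

[1] C. J. C. Burges and D. J. Crisp. Uniqueness of the SVM solution. In *Advances in Neural Information Processing Systems 12*, pages 223–229, 1999.

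[2] E. Carrizosa and B. Martín-Barragán. Two-group classification via a biobjective margin maximization model. *European Journal of Operational Research*, 173(3):746–761, 2006.

[3] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20(3):273–297, 1995.

[4] M. Ehrgott. *Multicriteria Optimization*. Springer, second edition, 2005.

[5] G. R. Kini, O. Paraskevas, S. Oymak, and C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2103.01550.

[6] Y. Li and J. Shawe-Taylor. The SVM with uneven margins and Chinese document categorization. In *Proceedings of the 17th Pacific Asia Conference on Language, Information and Computation*, pages 216–227, 2003.

[7] L. Liu. *Support Vector Machine Tools for Multi-class Classification Problems*. PhD thesis, Universidad Carlos III de Madrid, 2016.

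[8] L. Liu, B. Martín-Barragán, and F. J. Prieto. A projection multi-objective SVM method for multi-class classification. *Computers & Industrial Engineering*, 158:107425, 2021.

[9] J. Lyu, K. Zhou, and Y. Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.

[10] B. Martín-Barragán, F. J. Prieto, and L. Liu. A projection method for multiobjective multiclass SVM. Working Paper 14-11, Statistics and Econometrics Series (07), Universidad Carlos III de Madrid, 2014.
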